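# Sharp Sampling Conditions for Likelihood Estimation of Ergodic Diffusions via Itô-Taylor Expansions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Chen and Wan estimate a diffusion by maximizing an Itô-Taylor approximation to its likelihood. We determine exactly when this estimator is guaranteed to be efficient, and how far it can be improved by adding, deleting or reweighting terms beyond the first correction. The models are time-homogeneous, stationary, ergodic and uniformly elliptic, with smooth coefficients and separate drift and diffusion parameters. They are observed $n$ times at an interval $\Delta\to0$, with $n\Delta\to\infty$. To every finite weighting of the terms we attach an explicit integer $\gamma$. The estimator is efficient if $n\Delta^\gamma\to0$, and in every dimension we construct a model in which it is efficient only then. For the expansion of order $J\ge2$ we find $\gamma=J+1$, although its first omitted term has size about $\Delta^{J/4}$. This equals the known exponent of the much more accurate delta expansion. Keeping the terms of both expansions raises the exponent to $2J$, and all but one of those terms are needed.

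## 1 Introduction

Likelihood inference for a discretely observed diffusion usually starts from a small-time expansion of the transition density. Yang, Chen and Wan (2017), hereafter YCW, obtain one by applying the generator $J$ times to a Gaussian kernel. The result is a Gaussian density multiplied by a sum of Hermite polynomials, whose first omitted term has size $\Delta^{(\lfloor J/2\rfloor+1)/2}$. Their delta expansion (Yang et al., 2019) truncates the same double series by powers of $\sqrt\Delta$. At order $J$ it omits only terms of size $\Delta^{(J+1)/2}$.

Any truncation can bias the approximate maximum likelihood estimator (MLE), and in a long sample the bias can exceed the sampling error. We ask when this happens. We work with smooth, uniformly elliptic, time-homogeneous ergodic diffusions under the assumptions of Appendix A.1. The terms of the series are grouped into blocks by the number of applications of the generator and by Hermite degree. We allow arbitrary constant weights on finitely many blocks, provided that the correction of size $\sqrt\Delta$ is kept.

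The paper makes three contributions. First, we give an explicit exponent $\gamma$ for each weighting and prove that $n\Delta^\gamma\to0$ implies efficiency. For the Itô-Taylor expansion of order $J\ge2$, $\gamma=J+1$. When $J$ is odd, this says that the first omitted term need only be $o(n^{-1/4})$. Its linear effect on the score is negligible, and only its square matters.

Second, we prove a matching lower bound. For every weighting and every dimension there is a model whose leading bias does not vanish, so no choice of weights produces a cancellation valid in all models. For odd $J\ge3$, the Itô-Taylor condition is necessary in every model with state-dependent volatility and an unknown volatility scale.

Third, the Itô-Taylor and delta expansions of order $J$ turn out to be limited by different blocks. Taking the blocks of both raises the exponent from $J+1$ to $2J$. For large $J$, either expansion alone needs about three times as many blocks to reach $2J$.

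Closed-form likelihood expansions go back to Aït-Sahalia (2002; 2008). Chang and Chen (2011) study the scalar estimator as $\Delta\to0$ and $n\Delta\to\infty$. Li (2013) derives a multivariate expansion by Malliavin calculus, which Chen et al. (2023) identify with the delta expansion in the form used here. Kessler (1997) and Uchida and Yoshida (2012) construct Gaussian contrasts that are efficient under any prescribed polynomial sampling condition. Small-$\Delta$ expansions of estimation bias appear in Aït-Sahalia and Mykland (2003).

The closest work is Nguyen (2026). He proves that the exact multivariate MLE is efficient when $\Delta$ decays polynomially. He also shows that the delta estimator of order $J$ is efficient if $n\Delta^{J+1}\to0$. He expresses its bias as the projection of the first omitted correction on the score, observes that the bias alternates between drift and diffusion parameters, and concludes that the condition is sharp whenever the projection is nonzero. His condition asks for a relative density error of $o(n^{-1/2})$. His theorem for general approximations asks for roughly $n^{-1}$ or better.

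For the Itô-Taylor expansion, the first omitted term is orthogonal to the leading scores. The exponent is then decided by a competition between the square of that term and much smaller terms of low degree. We resolve this competition for all weightings. The value of $\gamma$ that we obtain for the delta expansion is Nguyen's.

Section 2 describes the expansions and computes the bias of their scores. Section 3 states the upper and lower bounds for the estimator. Section 4 gives examples, one of which shows that the fixed-sample convergence theorem of YCW fails as stated. The assumptions, lemmas and proofs are in the Appendix.

We use the following notation. The $N(0,\nu)$ density on $\mathbb R^m$ is $\phi(z;\nu)$. We put $\langle f,g\rangle=\int fg\,\phi\,dz$ and $\|f\|^2=\langle f,f\rangle$, with $\nu$ evaluated at the current state $x$. For a multi-index $h$, let $H_h=(-1)^{|h|}\phi^{-1}\partial_z^h\phi$. This polynomial has leading part $(\nu^{-1}z)^h$ and is orthogonal to all polynomials of degree below $|h|$. We write $\epsilon=\sqrt\Delta$. In a formal series, $O(\epsilon^a)$ means divisible by $\epsilon^a$. For functions of $(x,z)$, it means bounded by $C\epsilon^a(1+|x|+|z|)^C$, uniformly in the parameter and in $\epsilon\le1$.

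## 2 Weighted Itô-Taylor Expansions of the Transition Density

### 2.1 The Model

Let $X$ be the diffusion on $\mathbb R^m$ given by

$$dX(t)=\mu(X(t);\alpha)\,dt+\sigma(X(t);\beta)\,dW(t).$$

Put $\nu=\sigma\sigma^\top$, and let $\mathcal L$ be the generator. The parameter is $\theta=(\alpha,\beta)$, with true value $\theta_0$. Either part may be absent. We observe $X_i=X(i\Delta)$ for $0\le i\le n$ and put $Z_i=(X_i-X_{i-1})/\epsilon$. Except in Section 4.3, limits are taken along a sequence $\Delta=\Delta_n$ with

$$\Delta\to0,\qquad n\Delta\to\infty.\tag{1}$$

Fix $x$ and define a formal power series in $s$ by

$$V(s,\xi)=e^{-s\xi^\top\nu(x)\xi/2}\sum_{N\ge0}\frac{s^N}{N!}\,\mathcal L_y^Ne^{\xi^\top(y-x)}\Big|_{y=x}=1+\sum_{N,j}s^NV_{N,j}(\xi),\tag{2}$$

where $V_{N,j}$ is homogeneous of degree $j$ in $\xi$. In the notation of YCW, $V_{N,j}=\sum_{|h|=j}w_{N,h}\xi^h/N!$. They show that only pairs with $1\le j\le3N/2$ occur; see also Lemma 1. We call these pairs *blocks*.

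Let $\mathcal H$ be the linear map $\xi^h\mapsto H_h(z)$, and put $T_{N,j}=\mathcal HV_{N,j}$. A *weighting* is a family $c=(c_{N,j})$ of real constants indexed by the blocks, with finitely many nonzero and with

$$c_{1,1}=c_{2,3}=1.$$

It defines the approximate density

$$p^c(x'|x;\theta)=\Delta^{-m/2}\phi(z;\nu)\,P^c,\qquad P^c=1+\sum_{N,j}c_{N,j}\,\epsilon^{2N-j}\,T_{N,j}(z),\qquad z=\frac{x'-x}{\epsilon}.\tag{3}$$

The blocks $(1,1)$ and $(2,3)$ are exactly those of size $\epsilon$. Three choices with weights zero and one are of special interest:

- The *Itô-Taylor expansion* of order $J\ge2$ keeps the blocks with $N\le J$. This is equation (14) of YCW.
- The *delta expansion* of order $J\ge1$ keeps the blocks with $2N-j\le J$.
- The *merged expansion* of order $J\ge2$ keeps the blocks that belong to either of these.

### 2.2 Heuristic Idea of the Bias Calculation

An omitted block acts on the expected score in two ways. The first is linear, through its correlation with the exact score. A polynomial of degree $j\ge2$ cannot enter the diffusion score before order $\epsilon^{j-2}$. The correlation is therefore at most of order $\epsilon^{2N-j}\epsilon^{j-2}=\Delta^{N-1}$, which depends on $N$ alone. The second is quadratic. It comes from the curvature of the logarithm and has order $\Delta^{2N-j}$.

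The Itô-Taylor expansion controls $N$, and hence the linear effect. The delta expansion controls $2N-j$, and hence the quadratic effect. Each is limited by the effect that the other controls. The exact count must also reflect the slower rate at which the drift is estimated.

### 2.3 The Bias of the Approximate Score

Assign to each block the integer

$$\omega(N,j)=\begin{cases}2N-1,&j=1&\text{(type I)},\\ 2N-2,&2\le j\le N&\text{(type II)},\\ 2(2N-j)-1,&N<j<3N/2&\text{(type III)},\\ 2(2N-j),&j=3N/2&\text{(type IV)},\end{cases}$$

and define

$$\gamma=\gamma(c)=\min\{\omega(N,j):c_{N,j}\ne1\}.\tag{4}$$

Always $\gamma\ge2$.

Since $P^c$ may be negative, its logarithm needs a floor. Fix a smooth function $\ln_*$ that equals $\ln$ on $[1/2,\infty)$ and is constant on $(-\infty,1/4]$. Put

$$g(x,z;\theta)=\ln\phi(z;\nu)+\ln_*P^c,\qquad \zeta=(\epsilon^{-1}\partial_\alpha g,\ \partial_\beta g)\big|_{\theta_0}.$$

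To state the bias, let $P$ be the formal series obtained from (3) when all weights equal one. For $\vartheta\in\{\alpha,\beta\}$, define polynomials $\Lambda_i^\vartheta(z)$ by

$$\partial_\vartheta\ln(\phi P)=\sum_{i\ge0}\epsilon^i\Lambda_i^\vartheta.$$

Finally, put

$$u_{N,j}=1-c_{N,j},\qquad k=\lceil\gamma/2\rceil,\qquad R_k=\sum_{2N-j=k}u_{N,j}T_{N,j}.$$

**Theorem 1.** *Under Assumptions A.1–A.3, for every weighting $c$,*

$$\mathbb E[\zeta(X_0,Z_1)\mid X_0=x]=\epsilon^\gamma b(x)+O(\epsilon^{\gamma+1}),$$

*where $b=(b_\alpha,b_\beta)$ is evaluated at $\theta_0$ as follows. If $\gamma=2k-1$, then $b_\beta=0$ and*

$$b_\alpha=u_{k,1}\langle T_{k,1},\Lambda_1^\alpha\rangle-\langle R_k,\partial_\alpha R_k\rangle.\tag{5}$$

*If $\gamma=2k$, then $b_\alpha=0$ and*

$$b_\beta=\sum_{j=2}^{k+1}u_{k+1,j}\langle T_{k+1,j},\Lambda^\beta_{j-2}\rangle-\langle R_k,\partial_\beta R_k\rangle.\tag{6}$$

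*Only blocks with $j>N$ contribute to $R_k$. If $\gamma=2k$, then $R_k=u_{2k,3k}T_{2k,3k}$.*

## 3 Approximate Maximum Likelihood Estimator

Let $\hat\theta_n^c$ be a measurable maximizer over $\Theta$ of

$$\ell_n(\theta)=\sum_{i=1}^ng(X_{i-1},Z_i;\theta).$$

As in Nguyen (2026), the floor is relative to the Gaussian factor. YCW instead use a fixed floor on the density in their computations, a variant that we do not analyze. By Markov's inequality, the probability that $P^c<1/2$ for some observation and some $\theta$ is at most $C_pn\epsilon^p$ for every $p$. Hence, if $\Delta$ decays polynomially in $n$, our floor is inactive with probability tending to one.

Let $\pi$ be the invariant law. Put $D_n=\operatorname{diag}(\sqrt{n\Delta}\,I,\sqrt n\,I)$ and $\Gamma=\operatorname{diag}(\Gamma_\alpha,\Gamma_\beta)$, where, at $\theta_0$,

$$\Gamma_\alpha=\int(\partial_\alpha\mu)^\top\nu^{-1}\partial_\alpha\mu\,d\pi,\qquad(\Gamma_\beta)_{ab}=\frac12\int\operatorname{tr}\big(\nu^{-1}\partial_{\beta_a}\nu\;\nu^{-1}\partial_{\beta_b}\nu\big)\,d\pi.$$

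We call an estimator *efficient* if $D_n(\hat\theta_n-\theta_0)\Rightarrow N(0,\Gamma^{-1})$. This is the optimal limit identified by Gobet (2002), and the limit of the exact MLE in Nguyen (2026).

**Theorem 2.** *Suppose that Assumptions A.1–A.5 and (1) hold. Let $c$ be a weighting and $\bar b=\int b\,d\pi$. Then $\hat\theta_n^c$ is consistent, and*

$$D_n(\hat\theta_n^c-\theta_0)=\Gamma^{-1}\Big(M_n+\sqrt{n\Delta^\gamma}\;\bar b\Big)+o_P\Big(1+\sqrt{n\Delta^\gamma}\Big),\tag{7}$$

*where $M_n\Rightarrow N(0,\Gamma)$ and $M_n$ does not depend on $c$. In particular, $\hat\theta_n^c$ is efficient if $n\Delta^\gamma\to0$. If $\bar b\ne0$, it is efficient only in that case.*

Theorem 2 leaves room for cancellation. Several blocks can contribute to (5) or (6), their weights are free, and integration against $\pi$ annihilates many nonzero functions. Our main lower bound shows that none of this improves the exponent.

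**Theorem 3.** *For every weighting $c$ and every $m\ge1$, there is an $m$-dimensional model with one unknown parameter that satisfies Assumptions A.1–A.5 and has $\bar b\ne0$. Consequently, along any sequence (1), $\hat\theta_n^c$ is efficient in all $m$-dimensional models satisfying these assumptions if and only if*

$$n\Delta^{\gamma(c)}\to0.$$

Thus each block has an exact statistical order. The block $(N,j)$ must be included, with weight exactly one, as soon as $n\Delta^{\omega(N,j)}$ fails to tend to zero.

## 4 Examples

### 4.1 Comparison of the Expansions

Let $a(c)=\min\{2N-j:c_{N,j}\ne1\}$, so that the first incorrect term in $P^c$ has size $\epsilon^{a(c)}$.

**Corollary 1.**

1. *The Itô-Taylor expansion of order $J\ge2$ has $\gamma=J+1$ and $a=\lfloor J/2\rfloor+1$.*
2. *The delta expansion of order $J\ge1$ has $\gamma=a=J+1$.*
3. *The merged expansion of order $J\ge2$ has $\gamma=2J$. Every weighting with $\gamma\ge2J$ gives weight one to all its blocks, except possibly $(2J,3J)$.*
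4. *Every weighting satisfies $a\le\gamma\le2a$.*

For a given density accuracy, the delta expansion therefore has the smallest possible exponent, and an Itô-Taylor expansion of odd order has the largest. By Theorem 3 and part 4, no weighting is efficient in all models unless $\epsilon^{a(c)}=o(n^{-1/4})$.

The following table lists what each expansion needs in order to be efficient whenever $n\Delta^{2J}\to0$.

| Expansion | Order | Number of blocks | Highest Hermite degree |
|---|---|---|---|
| Itô-Taylor | $2J-1$ | $3J^2-2J$ | $3J-2$ |
| Delta | $2J-1$ | $3J^2-J$ | $6J-3$ |
| Merged | $J$ | $J^2+J$ | $3J$ |

### 4.2 Constant and State-Dependent Volatility

For the Itô-Taylor estimator of odd order, the lower bound needs no specially constructed model.

**Theorem 4.** *Suppose that Assumptions A.1–A.5 and (1) hold, and consider the Itô-Taylor estimator of order $J\ge2$.*

1. *If $\nu$ does not depend on $x$, the estimator is efficient whenever $n\Delta^{2J}\to0$.*
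2. *Let $J=2k-1\ge3$. Suppose that $\nu(\cdot;\beta_0)$ is not constant and that $\nu=\beta_1\nu_*$, where $\beta_1>0$ and $\nu_*$ does not depend on $\beta_1$. Then the estimator is efficient if and only if $n\Delta^{J+1}\to0$.*
3. *In the setting of part 2, if $\beta=\beta_1$ and $n\Delta^{J+1}\to\infty$, then*

$$\Delta^{-k}\Big(\frac{\hat\beta_n}{\beta_0}-1\Big)\xrightarrow{P}\frac{2k}{m}\int\|T_{2k,3k}\|^2\,d\pi>0.$$

*For $m=1$ the limit is $\dfrac{2k\,(3k)!}{4^k(k!)^2}\displaystyle\int\{(\sqrt\nu)'\}^{2k}\,d\pi$.*

The volatility scale is thus overestimated, by an amount proportional to the squared norm of the first omitted term. In the scalar case with $J=3$, the relative bias is $45\Delta^2\int\{(\sqrt\nu)'\}^4d\pi$ to leading order. The bivariate Ornstein-Uhlenbeck model, on which YCW compare their estimator with the exact MLE, falls under the more favorable part 1.

### 4.3 A Fixed Sample Size

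Theorem 3 of YCW concerns a different limit. It states that for fixed $n$ and $J>2m-1$, the difference between the approximate and exact MLEs tends to zero in probability as $\Delta\to0$. This needs an additional hypothesis, because with fixed $n$ the likelihood becomes flat in the drift parameters.

**Example 1.** Fix $J\ge2$ and consider

$$dX(t)=\theta\sin^J(t)\,dt+dW(t),\qquad\Theta=[-1,1],\qquad\theta_0=0,$$

observed at $0,\Delta,2\Delta$. The assumptions of YCW, which allow time dependence, hold. The exact log-likelihood is strictly concave, and $Z_1,Z_2$ are independent standard normal variables.

Let $m_i$ be the integral of $\sin^J$ over the $i$th interval. Then $m_1\sim\Delta^{J+1}/(J+1)$ and $m_2\sim(2^{J+1}-1)m_1$. The exact MLE is the projection of $\epsilon(m_1Z_1+m_2Z_2)/(m_1^2+m_2^2)$ on $\Theta$. With probability tending to one, it equals $\operatorname{sgn}\{Z_1+(2^{J+1}-1)Z_2\}$.

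For a transition starting at time $t$, the recursion (16)–(17) of YCW gives $V=\exp(\theta\xi\int_t^{t+s}\sin^J)$. At $t=0$ this is $1+O(s^{J+1})$, so the first approximate density does not depend on $\theta$. At $t=\Delta$, the ratio of the approximate density to the Gaussian kernel is $1+\sum_{j=1}^JA_j\theta^jH_j(Z_2)$, where

$$A_1\sim\frac{2^{J+1}-2}{J+1}\Delta^{J+1/2},\qquad A_j=O\big(\Delta^{j(J+1/2)}\big).$$

With probability tending to one, no floor is active, this ratio is monotone on $\Theta$, and the approximate MLE equals $\operatorname{sgn}Z_2$. The two estimators therefore differ by $2$ with a positive limiting probability.

## 5 Conclusion

Under Assumptions A.1–A.5, formula (4) gives the exact sampling condition for every weighting of the Itô-Taylor series. The estimator of YCW tolerates a much larger density error than the delta estimator, but its exponent $J+1$ cannot be improved over this class of models. Merging the two expansions gives the exponent $2J$. The theorems concern a fixed number of blocks. They do not cover time-dependent coefficients, or volatilities that vanish at a boundary, as in the Cox-Ingersoll-Ross and Heston models.

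## A The Assumptions and Proofs

### A.1 The Assumptions

**Assumption A.1.** $\Theta$ is a compact box and $\theta_0$ is an interior point.

**Assumption A.2.** The functions $\mu$ and $\nu$ are smooth in $(x,\theta)$. They and all their derivatives grow at most polynomially in $x$, uniformly in $\theta$. At $\theta_0$, $\mu$ and $\sigma$ are globally Lipschitz.

**Assumption A.3.** The eigenvalues of $\nu(x;\beta)$ are bounded below by a positive constant on $\mathbb R^m\times\Theta$.

**Assumption A.4.** Under $\theta_0$, $X$ is stationary and ergodic, and its invariant law $\pi$ has moments of all orders.

**Assumption A.5.** If $\mu(\cdot;\alpha)=\mu(\cdot;\alpha_0)$, then $\alpha=\alpha_0$. If $\nu(\cdot;\beta)=\nu(\cdot;\beta_0)$, then $\beta=\beta_0$. The matrix $\Gamma$ is positive definite.

By ellipticity, $\pi$ has full support. Write $\mathbb E_x$ for expectation under $\theta_0$ given $X(0)=x$. The Lipschitz condition gives

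$$\mathbb E_x|X(s)-x|^p\le C_p\,s^{p/2}(1+|x|)^p,\qquad s\le1,\quad p\ge2.\tag{8}$$

### A.2 Technical Lemmas

Define $\kappa_N(x,\xi)$ by

$$\sum_{N\ge1}s^N\kappa_N=\ln\sum_{N\ge0}\frac{s^N}{N!}\,e^{-\xi^\top x}\mathcal L^Ne^{\xi^\top x}.$$

The series $\exp(\xi^\top x+\sum s^N\kappa_N)$ is a formal solution of the backward equation. Comparing powers of $s$ gives

$$\kappa_1=\mu^\top\xi+\tfrac12\xi^\top\nu\xi,\qquad(N+1)\kappa_{N+1}=\mathcal L\kappa_N+\xi^\top\nu\nabla_x\kappa_N+\tfrac12\sum_{a=1}^{N-1}\nabla_x\kappa_a^\top\,\nu\,\nabla_x\kappa_{N-a}.\tag{9}$$

By (2),

$$\ln V=s\mu^\top\xi+\sum_{N\ge2}s^N\kappa_N.\tag{10}$$

**Lemma 1.** *If a monomial of $\kappa_N$ has degree $j$ in $\xi$ and degree $l$ in $\mu$ and its derivatives, then $j\ge1$ and $j+l\le N+1$. The part $\bar\kappa_N$ of degree $N+1$ in $\xi$ is free of $\mu$ and satisfies*

$$\bar\kappa_1=\tfrac12\xi^\top\nu\xi,\qquad(N+1)\bar\kappa_{N+1}=\xi^\top\nu\nabla_x\bar\kappa_N+\tfrac12\sum_{a=1}^{N-1}\nabla_x\bar\kappa_a^\top\,\nu\,\nabla_x\bar\kappa_{N-a}.\tag{11}$$

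*Moreover, $V_{N,j}=0$ for $j>3N/2$, and*

$$V_{2k,3k}=Q^k/k!,\qquad Q=\bar\kappa_2=\tfrac14\,\xi^\top\nu\nabla_x(\xi^\top\nu\xi).$$

*If $\nu$ is constant in $x$, then $V_{N,j}=0$ for $j>N$.*

*Proof.* The degree bounds hold for $\kappa_1$. In (9), the first two terms raise $j+l$ by at most one. Each product has $j+l\le(a+1)+(N-a+1)=N+2$. No term lowers $j$. This proves the bounds by induction, and the terms of degree $N+2$ in $\xi$ give (11).

Every monomial $s^N\xi^h$ of (10) has $|h|\le3N/2$, with equality only in $s^2Q$. Exponentiation gives the next two claims. If $\nu$ is constant, (11) gives $\bar\kappa_N=0$ for $N\ge2$. Then all monomials of $\ln V$, and hence of $V$, have $|h|\le N$. ∎

The first bound in the next lemma is a version of a known property of the logarithm of an Edgeworth series; cf. Takemura and Takeuchi (1988). It is also implicit in the form of the expansion of Aït-Sahalia (2008).

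**Lemma 2.** *We have $\deg\Lambda_i^\beta\le i+2$ and $\deg\Lambda_i^\alpha\le i$, with $\Lambda_0^\alpha=0$ and $\Lambda_1^\alpha=(\partial_\alpha\mu)^\top\nu^{-1}z$. If $m=1$ and $\nu=1+\beta\varphi(x)$, then at $\beta=0$ the coefficient of $z^j$ in $\Lambda_{j-2}^\beta$ is*

$$\frac{\varphi^{(j-2)}(x)}{2\,(j-1)!},\qquad j\ge2.$$

*Proof.* Write $\ln V(\epsilon^2,\xi/\epsilon)=\sum_{i\ge1}\epsilon^i\Psi_i(\xi)$. A monomial of (10) with indices $(N,j)$ belongs to $\Psi_i$ with $i=2N-j$. The inequalities $j\le N+1$ and $j\le N$ are equivalent to $j\le i+2$ and $j\le i$. Lemma 1 therefore gives $\deg\Psi_i\le i+2$ and $\deg\partial_\alpha\Psi_i\le i$.

Let $\mathcal A=\frac12\nabla_\xi^\top\nu^{-1}\nabla_\xi$. The generating function $\phi(z-t)/\phi(z)=\exp(t^\top\nu^{-1}z-t^\top\nu^{-1}t/2)$ shows that $(\mathcal Hf)(z)=(e^{-\mathcal A}f)(\nu^{-1}z)$ for polynomials $f$. Put

$$U(\tau,\xi)=\ln\big\{e^{-\tau\mathcal A}V(\epsilon^2,\xi/\epsilon)\big\}=\sum_{i\ge1}\epsilon^iU_i(\tau,\xi).$$

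Then $\ln P=U(1,\nu^{-1}z)$ and $\partial_\tau U=-\mathcal AU-\frac12\nabla_\xi U^\top\nu^{-1}\nabla_\xi U$. Hence

$$U_i(\tau)=e^{-\tau\mathcal A}\Psi_i-\frac12\sum_{a=1}^{i-1}\int_0^\tau e^{-(\tau-r)\mathcal A}\big\{\nabla_\xi U_a(r)^\top\nu^{-1}\nabla_\xi U_{i-a}(r)\big\}\,dr.\tag{12}$$

The operator $e^{-\tau\mathcal A}$ preserves the leading part of a polynomial and does not depend on $\alpha$. Induction in (12) gives $\deg U_i\le(a+1)+(i-a+1)=i+2$. After differentiation in $\alpha$, it gives $\deg\partial_\alpha U_i\le(a-1)+(i-a+1)=i$. These bounds hold for every $\theta$, and $\ln\phi$ is quadratic in $z$. The degree bounds follow. The formula for $\Lambda_1^\alpha$ holds because the coefficient of $\epsilon$ in $P$ is

$$P_1=\mu^\top\nu^{-1}z+T_{2,3},\tag{13}$$

and $T_{2,3}$ is free of $\alpha$.

Now let $\nu=1+\beta\varphi$. For $i\ge1$, the part of $\Psi_i$ of degree $i+2$ is, by (11),

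$$\bar\kappa_{i+1}=\frac{\beta\,\varphi^{(i)}\xi^{i+2}}{2\,(i+1)!}+O(\beta^2).$$

By induction in (12), the part of $U_i$ of degree $i+2$ differs from this by $O(\beta^2)$. This proves the last claim for $j\ge3$. For $j=2$, use $\Lambda_0^\beta=\varphi\,(z^2-1)/2$. ∎

**Lemma 3.** *Write $P=\sum_i\epsilon^iP_i$ at $\theta_0$. For every polynomial $f$ and every $M$,*

$$\mathbb E_xf(Z_1)=\sum_{i\le M}\epsilon^i\langle P_i,f\rangle+O(\epsilon^{M+1}).$$

*Proof.* Integration by parts gives $\langle H_h,e^{t^\top z}\rangle=t^he^{t^\top\nu t/2}$. Thus $\langle P,e^{t^\top z}\rangle=e^{t^\top\nu t/2}V(\epsilon^2,t/\epsilon)$. Comparing coefficients of $t^h$ and using (2),

$$\langle P,z^h\rangle=\epsilon^{-|h|}\sum_{N\ge0}\frac{\Delta^N}{N!}\,\mathcal L_y^N(y-x)^h\Big|_{y=x}.$$

The sum is the iterated Dynkin expansion of $\mathbb E_x(X(\Delta)-x)^h$. By (8) and Assumption A.2, its remainder after the term of index $N$ is $O(\epsilon^{2N+2})$. Take $2N\ge M+|h|$. ∎

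**Lemma 4.** *Let $f(x,z;\theta)$ be a polynomial in $z$, and let $v(x;\theta)$ be vector-valued. Suppose that $v$ and the coefficients of $f$ are smooth, with the polynomial growth required in Assumption A.2. Then, in probability and in the norm of $C^2(\Theta)$,*

$$\frac1n\sum_if(X_{i-1},Z_i;\theta)\to\int\langle1,f\rangle\,d\pi,\qquad\frac1{n\epsilon}\sum_iv(X_{i-1};\theta)^\top Z_i\to\int v^\top\mu(\cdot;\alpha_0)\,d\pi,$$

*where the inner product is taken at $\beta_0$.*

*Proof.* Fix $\theta$. After the conditional means are subtracted, the two sums are martingales with $L^2$ norms $O(n^{-1/2})$ and $O((n\Delta)^{-1/2})$. By Lemma 3, what remains is $n^{-1}\sum F(X_{i-1})+O(\epsilon)$ in $L^2$, with $F=\langle1,f\rangle$ or $F=v^\top\mu(\cdot;\alpha_0)$. By (8), this average differs from $(n\Delta)^{-1}\int_0^{n\Delta}F(X(t))\,dt$ by $O(\epsilon)$ in $L^2$. The mean ergodic theorem gives convergence in $L^2$.

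The same argument applies to every $\theta$-derivative, and the $L^2$ norms are bounded uniformly in $\theta$. Dominated convergence gives mean-square convergence in every Sobolev space $H^r(\Theta)$. For large $r$ this space embeds in $C^2(\Theta)$. ∎

### A.3 The Proofs

**Proof of Theorem 1.** The definition of $\omega$ gives three inequalities:

- (a) $\omega\le2(2N-j)$, with equality only for type IV.
- (b) $\omega\le2N-1$, with equality only for type I.
- (c) If $j\ge2$, then $\omega\le2N-2$, with equality only for type II and for the block $(2,3)$.

Put $R=P-P^c$. Every block in $R$ has $\omega\ge\gamma$, so (a) gives $R=\epsilon^kR_k+O(\epsilon^{k+1})$ for all $\theta$.

Consider a block with $2N-j=k$ and $j\le N$, so that $N\le k$. If it has type II, then $\omega\le2k-2<\gamma$. If it has type I, then $\omega=k<\gamma$, since $\gamma\ge2$. Such blocks are therefore absent from $R_k$. If $\gamma=2k$, then (a) leaves only the block $(2k,3k)$, and Lemma 1 gives $\partial_\alpha R_k=0$.

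All derivatives of $g$ in $(\epsilon,\theta)$ grow at most polynomially in $(x,z)$, uniformly for $0\le\epsilon\le1$. The Taylor series of $g$ at $\epsilon=0$ is the formal series $\ln(\phi P^c)$. By Taylor's formula, (8) and Lemma 3, $\mathbb E_x\partial_\vartheta g(x,Z_1;\theta_0)$ has the asymptotic expansion $\langle P,\partial_\vartheta\ln(\phi P^c)\rangle$ to every order.

Since $\int\phi P^c\,dz=1$ for all $\theta$, we have $\langle P^c,\partial_\vartheta\ln(\phi P^c)\rangle=0$. Also $\ln(\phi P^c)=\ln(\phi P)+\ln(1-R/P)$. Hence

$$\begin{aligned}\langle P,\partial_\vartheta\ln(\phi P^c)\rangle&=\langle R,\partial_\vartheta\ln(\phi P)\rangle+\langle R,\partial_\vartheta\ln(1-R/P)\rangle\\&=\sum_{N,j}u_{N,j}\sum_{i\ge0}\epsilon^{2N-j+i}\langle T_{N,j},\Lambda_i^\vartheta\rangle-\epsilon^{2k}\langle R_k,\partial_\vartheta R_k\rangle+O(\epsilon^{2k+2}).\end{aligned}\tag{14}$$

Here we have used that each $\epsilon^{2N-j}T_{N,j}$ is invariant under $(\epsilon,z)\mapsto(-\epsilon,-z)$, so that only even powers of $\epsilon$ occur.

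Take $\vartheta=\alpha$. By orthogonality and Lemma 2, only $i\ge j$ contributes to the inner sum. The block $(N,j)$ therefore starts at the power $\epsilon^{2N}$. By (b), $2N\ge\gamma+1$, with equality only if $\gamma=2k-1$ and $(N,j)=(k,1)$. This proves (5). If $\gamma=2k$, all terms of (14) are $O(\epsilon^{\gamma+2})$, so $b_\alpha=0$.

Take $\vartheta=\beta$. A block with $j=1$ starts, by parity, at the power $2N\ge\gamma+1$. For $j\ge2$, only $i\ge j-2$ contributes, and the block starts at the power $2N-2$. By (c) and $u_{2,3}=0$, we have $2N-2\ge\gamma$, with equality only if $\gamma=2k$, $N=k+1$ and $j\le N$. This proves (6). If $\gamma=2k-1$, all terms are $O(\epsilon^{\gamma+1})$, so $b_\beta=0$. ∎

**Proof of Theorem 2.** Consistency follows the two-step argument of Kessler (1997). Let $P_2^c$ be the coefficient of $\epsilon^2$ in $P^c$. Then

$$g=\ln\phi+\epsilon P_1+\epsilon^2\big(P_2^c-\tfrac12P_1^2\big)+O(\epsilon^3),$$

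and the $\theta$-derivatives of the remainder are also $O(\epsilon^3)$. By (13) and Lemma 4, in probability in $C^2(\Theta)$,

$$\frac{\ell_n(\alpha,\beta)}n\to A(\beta),\qquad\frac{\ell_n(\alpha,\beta)-\ell_n(\alpha_0,\beta)}{n\Delta}\to B(\alpha,\beta),\tag{15}$$

for smooth deterministic functions $A$ and $B$. Up to a constant,

$$A(\beta)=-\frac12\int\Big[\ln\det\nu(\cdot;\beta)+\operatorname{tr}\{\nu(\cdot;\beta)^{-1}\nu(\cdot;\beta_0)\}\Big]d\pi.$$

At $\beta_0$ we have $\langle1,P_2^c\rangle=0$ and $\|P_1\|^2=\mu^\top\nu^{-1}\mu+\|T_{2,3}\|^2$. It follows that

$$B(\alpha,\beta_0)=-\frac12\int\{\mu(\cdot;\alpha)-\mu(\cdot;\alpha_0)\}^\top\nu^{-1}\{\mu(\cdot;\alpha)-\mu(\cdot;\alpha_0)\}\,d\pi.$$

By Assumption A.5, $A$ and $B(\cdot,\beta_0)$ have the unique maximizers $\beta_0$ and $\alpha_0$. Their Hessians there are $-\Gamma_\beta$ and $-\Gamma_\alpha$. The first limit in (15) gives $\hat\beta_n\to\beta_0$, and the second then gives $\hat\alpha_n\to\alpha_0$.

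The second limit also gives $\partial_\alpha\partial_\beta\ell_n=O_P(n\Delta)$ uniformly. Thus $D_n^{-1}\nabla^2\ell_nD_n^{-1}\to-\Gamma$ in probability, uniformly on the segment from $\theta_0$ to $\hat\theta_n^c$. With probability tending to one the maximizer is interior, and the first-order condition yields

$$D_n(\hat\theta_n^c-\theta_0)=\{\Gamma^{-1}+o_P(1)\}\;n^{-1/2}\sum_i\zeta(X_{i-1},Z_i).\tag{16}$$

We have $\zeta=\zeta^0+O(\epsilon)$, where $\zeta^0=(\Lambda_1^\alpha,\Lambda_0^\beta)$. Put

$$M_n=n^{-1/2}\sum_i\Big\{\zeta^0(X_{i-1},Z_i)-\mathbb E[\zeta^0(X_{i-1},Z_i)\mid X_{i-1}]\Big\}.$$

By Lemmas 3 and 4, the sum of its conditional covariances tends to $\int\langle\zeta^0,\zeta^{0\top}\rangle\,d\pi=\Gamma$. The expressions in braces have bounded fourth moments. The martingale central limit theorem gives $M_n\Rightarrow N(0,\Gamma)$.

The martingale part of the normalized sum in (16) differs from $M_n$ by $O(\epsilon)$ in $L^2$. By Theorem 1 and Lemma 4, its predictable part is $\sqrt n\,\epsilon^\gamma\{\bar b+o_P(1)\}$. This proves (7).

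Finally, suppose that $\bar b\ne0$ and $n\Delta^\gamma\not\to0$. Along a subsequence, $n\Delta^\gamma$ has a limit in $(0,\infty]$. By (7), the normalized error then either has a normal limit with nonzero mean or diverges in probability. ∎

**Proof of Theorem 3.** We first take $m=1$. In each model below, $\nu$ is bounded above and below, and $\mu(x)\operatorname{sgn}x$ is at most a negative constant for large $|x|$. The diffusion is therefore ergodic, with invariant density $\pi\propto\nu^{-1}\exp(2\int\mu/\nu)$ and all moments finite. The other assumptions are immediate from the constructions. Write $V_{N,j}=v_{N,j}(x)\xi^j$, and recall that $\|H_j\|^2=j!\,\nu^{-j}$.

*Case I: $\gamma=2k-1$ and $u_{k,1}\ne0$.* Take $dX=-\alpha X\,dt+dW$ with $\alpha_0=1$. By Theorem 1 and Lemma 1, $R_k=0$. From (2), $v_{k,1}=\mathcal L^kx/k!=(-1)^kx/k!$, while $\Lambda_1^\alpha=-xz$. Hence (5) gives

$$\bar b=\frac{(-1)^{k+1}u_{k,1}}{2\,k!}\ne0.$$

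*Case II: $\gamma=2k$ and $u_{N,j}\ne0$ for $N=k+1$ and some $2\le j\le N$.* Take a known smooth drift with $\mu(x)=-\operatorname{sgn}x$ for large $|x|$. Take $\nu=1+\beta\varphi$ with $|\beta|\le1/2$ and $\beta_0=0$, where $0\le\varphi\le1$ is smooth, nonzero and compactly supported.

At $\beta_0$ we again have $R_k=0$. By (6), Lemma 2 and integration by parts with $\pi'=2\mu\pi$,

$$\bar b=\int\sum_{j=2}^N\frac j2\,u_{N,j}v_{N,j}\,\varphi^{(j-2)}\,\pi\,dx=\int\varphi\,\mathcal E\,\pi\,dx,\qquad\mathcal E=\sum_{j=2}^N(-1)^j\frac j2\,u_{N,j}(\partial_x+2\mu)^{j-2}v_{N,j}.$$

It suffices to choose $\mu$ near the origin so that $\mathcal E(0)\ne0$, because we may then concentrate $\varphi$ near the origin. For $\nu\equiv1$, equation (2) reads

$$N!\sum_jv_{N,j}\xi^j=\big\{\tfrac12\partial_x^2+(\mu+\xi)\partial_x+\mu\xi\big\}^N1.\tag{17}$$

Let $\mu=1+\eta e^{\lambda x}$ near the origin. At $\eta=0$ the right side of (17) is $\xi^N$. If $u_{N,N}\ne0$, the choice $\eta=0$ already gives $\mathcal E(0)\ne0$.

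Otherwise, let $j_*<N$ be the largest index in $\{2,\dots,N\}$ with $u_{N,j_*}\ne0$. The $\eta$-derivative of (17) at $\eta=0$ is

$$e^{\lambda x}\sum_{i=0}^{N-1}\xi^{N-i}\big\{\lambda+\tfrac12\lambda^2+(1+\lambda)\xi\big\}^i.$$

Its coefficient of $\xi^j$ is $e^{\lambda x}q_j(\lambda)$, where $q_j(\lambda)=\binom N{j-1}\lambda^{N-j}+O(\lambda^{N-j+1})$. Since $v_{N,j}$ vanishes near the origin when $\eta=0$ and $j<N$,

$$N!\;\partial_\eta\mathcal E(0)\big|_{\eta=0}=\sum_{j=2}^{j_*}(-1)^j\frac j2\,u_{N,j}(\lambda+2)^{j-2}q_j(\lambda).$$

Only $j=j_*$ contributes to the power $\lambda^{N-j_*}$, so this polynomial is not zero. Choose $\lambda$ outside its zero set, and then a small $\eta\ne0$. This gives $\mathcal E(0)\ne0$.

*Case III: $\gamma=2k-1$ and $u_{k,1}=0$.* The minimum in (4) is then attained by a block of type III. The blocks that can occur in $R_k$ are $(k+r,k+2r)$ with $1\le r\le k$, and those with $r<k$ have type III. Abbreviate the corresponding $u_{N,j}$ and $v_{N,j}$ to $u_r$ and $v_r$. Let $r_*$ be the smallest $r$ with $u_r\ne0$, and put $d=k-r_*\ge1$. By (5),

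$$\bar b=-\sum_{r=r_*}^ku_r^2\,(k+2r)!\int\nu^{-k-2r}\,v_r\,\partial_\alpha v_r\,\pi\,dx.\tag{18}$$

Choose a smooth positive function $\rho$ that equals $1+x^{2d}$ on $[-1,1]$ and $e^{-|x|}$ for large $|x|$. Choose a smooth compactly supported $\chi$ with $\chi(x)=x$ on $[-1,1]$. Let $\psi\ge0$ be smooth, nonzero and supported in $(-1,1)$. For a small known constant $\eta$, consider

$$\nu=1+\eta\chi,\qquad\mu=\rho_\alpha'/\rho_\alpha,\qquad\rho_\alpha=\rho\,e^{\alpha\psi},\qquad\alpha_0=0.$$

The integrands in (18) vanish outside the support of $\psi$. On $(-1,1)$, the recursion (11) gives $\bar\kappa_N=2^{-N}\eta^{N-1}\nu\,\xi^{N+1}$. Factor

$$V=\exp\Big(\sum_{N\ge2}s^N\bar\kappa_N\Big)\,\tilde V.$$

By Lemma 1, $\tilde V$ contains only monomials with $j\le N$. At $\eta=0$ it equals $V$, and by (17) its coefficient of $s^i\xi^i$ is then $(\partial_x+\mu)^i1/i!=\rho_\alpha^{(i)}/(i!\,\rho_\alpha)$.

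A product of $p$ factors $s^N\bar\kappa_N$ has $j-N=p$ and is $O(\eta^p)$. It is $O(\eta^{p+1})$ unless every factor has $N=2$. A contribution to $v_r$ needs $p\ge r$. Consequently,

$$v_r=\frac{(\eta/4)^r}{r!\,(k-r)!}\,\frac{\rho_\alpha^{(k-r)}}{\rho_\alpha}+O(\eta^{r+1}).$$

Since $v_r$ is polynomial in $(\eta,\alpha)$, this expansion may be differentiated in $\alpha$. Also, $\pi\to\rho^2/\int\rho^2$ uniformly on $[-1,1]$ as $\eta\to0$. Substituting in (18), we find a constant $C>0$ such that

$$\lim_{\eta\to0}\eta^{-2r_*}\,\bar b=-C\int\Big\{\rho^{(d)}(\rho\psi)^{(d)}-\psi\,(\rho^{(d)})^2\Big\}dx=-C\int\psi\Big\{(-1)^d\rho\,\rho^{(2d)}-(\rho^{(d)})^2\Big\}dx.$$

The last expression in braces equals $(-1)^d(2d)!$ at the origin. Concentrate $\psi$ near the origin, and then take $\eta\ne0$ small. This gives $\bar b\ne0$.

*Case IV: $\gamma=2k$ and $u_{k+1,j}=0$ for all $2\le j\le k+1$.* The minimum in (4) is then attained at $(2k,3k)$, so $u_{2k,3k}\ne0$. The following calculation holds in any dimension. Let $\nu=\beta_1\nu_*$. By Lemma 1, the leading part of $T_{2k,3k}$ is $Q(\nu^{-1}z)^k/k!$. The cubic form $Q$ has coefficients proportional to $\beta_1^2$, so this leading part is proportional to $\beta_1^{-k}$. Hence $\partial_{\beta_1}T_{2k,3k}+(k/\beta_1)T_{2k,3k}$ has degree below $3k$ and is orthogonal to $T_{2k,3k}$. By (6),

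$$\bar b_{\beta_1}=\frac{k\,u_{2k,3k}^2}{\beta_1}\int\|T_{2k,3k}\|^2\,d\pi.\tag{19}$$

This is positive unless $Q$ vanishes identically. The scalar model with $\mu=-x$ and $\nu=\beta(2+\sin x)$, where $\beta_0=1$, completes the case.

*Higher dimensions.* Append $m-1$ independent coordinates $dY=-\delta Y\,dt+dW'$, with $\delta>0$ known. The new bias $b(x,y)$ is a polynomial in $\delta$ and $\delta y$, whose coefficients are functions of $x$ of polynomial growth. At $\delta=0$ the series (2) is that of the scalar model, so the constant term of this polynomial is the scalar $b(x)$. Under the invariant law, $\delta Y$ is $N(0,\delta I/2)$. Thus $\bar b$ tends to its nonzero scalar value as $\delta\to0$, and a small $\delta$ gives the required model.

The last assertion of the theorem follows from Theorem 2. ∎

**Proof of Corollary 1.** For $N\ge2$, every block has $\omega(N,j)\ge N$, with equality at $j=\lfloor3N/2\rfloor$. The same $j$ minimizes $2N-j$, with value $\lceil N/2\rceil$. This proves part 1.

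Every block satisfies $2N-j\le\omega\le2(2N-j)$, which proves part 4. The first inequality is an equality for $j\in\{1,2\}$, and such a block exists for every value of $2N-j$. This proves part 2.

A block with $j\le N$ has $\omega<2J$ if and only if $N\le J$. Since $N\le2N-j$, this is also the condition for it to belong to the merged expansion. A block with $j>N$ belongs to the merged expansion if and only if $2N-j\le J$. This is equivalent to $\omega<2J$, except for $(2J,3J)$, which has $\omega=2J$. The omitted block $(J+1,2)$ has $\omega=2J$. This proves part 3. ∎

**Proof of Theorem 4.** If $\nu$ does not depend on $x$, the blocks with $j>N$ vanish by Lemma 1. The Itô-Taylor and merged expansions of order $J$ then coincide. Part 1 follows from Theorem 2 and Corollary 1.

For part 2, we have $\gamma=2k$ and $k+1\le J$, so (19) applies with $u_{2k,3k}=1$. Since $\pi$ has full support, it remains to show that $Q\equiv0$ forces $\nu$ to be constant.

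Put $G=\nu^{-1}$, which is bounded by Assumption A.3. For $w\in\mathbb R^m$,

$$\frac d{dt}\,w^\top G(x+tw)w\,\Big|_{t=0}=-4\,Q\big(x,G(x)w\big).$$

If $Q\equiv0$, then $w^\top Gw$ is constant along every line with direction $w$. Given $x_1$, $x_2$ and $w$, put $y_t=x_1+tw$ and $w_t=(y_t-x_2)/t$. Then

$$w^\top G(x_1)w-w_t^\top G(x_2)w_t=w^\top G(y_t)w-w_t^\top G(y_t)w_t.$$

As $t\to\infty$ we have $w_t\to w$, and the right side tends to zero because $G$ is bounded. Hence $G(x_1)=G(x_2)$. Part 2 now follows from Theorem 2.

For part 3, combine (7) and (19) with $\Gamma_\beta=m/(2\beta_0^2)$. When $m=1$, we have $Q=\nu\nu'\xi^3/4$, and

$$\|T_{2k,3k}\|^2=\frac{(3k)!}{(k!)^2}\Big(\frac{\nu'^{\,2}}{16\nu}\Big)^k=\frac{(3k)!}{4^k(k!)^2}\,\{(\sqrt\nu)'\}^{2k}.\qquad∎$$

## References

Aït-Sahalia, Y. (2002). Maximum likelihood estimation of discretely sampled diffusions: a closed-form approximation approach. *Econometrica* 70, 223–262.

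Aït-Sahalia, Y. (2008). Closed-form likelihood expansions for multivariate diffusions. *Annals of Statistics* 36, 906–937.

Aït-Sahalia, Y. and Mykland, P. A. (2003). The effects of random and discrete sampling when estimating continuous-time diffusions. *Econometrica* 71, 483–549.

Chang, J. and Chen, S. X. (2011). On the approximate maximum likelihood estimation for diffusion processes. *Annals of Statistics* 39, 2820–2851.

Chen, N., Wan, X. and Yang, N. (2023). Explicit pathwise expansion for multivariate diffusions and its application to equivalence of density expansions. Working paper, SSRN 3748893.

Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 38, 711–737.

Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. *Scandinavian Journal of Statistics* 24, 211–229.

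Li, C. (2013). Maximum-likelihood estimation for diffusion processes via closed-form density expansions. *Annals of Statistics* 41, 1350–1380.

Nguyen, D. (2026). Exact and approximate maximum likelihood estimation for multivariate diffusions under high-frequency sampling. arXiv:2611.22675.

Takemura, A. and Takeuchi, K. (1988). Some results on univariate and multivariate Cornish-Fisher expansion: algebraic properties and validity. *Sankhyā A* 50, 111–136.

Uchida, M. and Yoshida, N. (2012). Adaptive estimation of an ergodic diffusion process based on sampled data. *Stochastic Processes and their Applications* 122, 2885–2924.

Yang, N., Chen, N. and Wan, X. (2017). Density approximations for multivariate diffusions via an Itô-Taylor expansion approach. Working paper, October 14, 2017.

Yang, N., Chen, N. and Wan, X. (2019). A new delta expansion for multivariate diffusions via the Itô-Taylor expansion. *Journal of Econometrics* 209, 256–288.
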